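# Local Nash equilibria of spin glass games: a sharp threshold and a linear query lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search for approximate local Nash equilibria in zero-sum games whose payoff is a two-species spherical spin glass of total dimension $N$. For polynomial mixtures that couple the players and are non-linear in each, we find an explicit parameter $\Gamma$ which separates two regimes. If $\Gamma\le1$, a number of gradient queries independent of $N$ suffices. If $\Gamma>1$ and the tolerance is a small constant, every algorithm making at most $\delta N$ queries fails with probability exponentially close to one, even if each query returns the whole Hessian. The order $N$ is attained by a cubic game. The spin glass model of generative adversarial networks lies in the second regime whenever both depths are at least two. For depths at least three and weak coupling, it nevertheless has exponentially many stationary points of bounded index.

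## 1 Introduction

Baskerville, Keating, Mezzadri and Najnudel [BKMN21] modelled a generative adversarial network (GAN) by two coupled spherical spin glasses. They computed the mean number of stationary points at which the discriminator and generator have fixed Hessian indices $k_D,k_G$, found that these points lie in bands, and proposed the bands as an explanation of where gradient training converges. We ask whether their counts can be strengthened to a convergence result. On time scales up to a small multiple of the number of parameters they cannot, whatever rule is used to turn values, gradients and Hessians into updates.

Two lines of earlier work bear on this question. In the worst case, min-max optimisation needs exponentially many queries [DSZ21, BCCH26], but the hard instances are specially constructed and say nothing about a given random model. For spin glasses, [HS23a] determined the energy accessible to algorithms that are Lipschitz in the disorder, and [Sel25] extended this to stable algorithms for pure models. For one reading of the GAN model, homogeneity and these energy bounds would exclude those classes of algorithms.

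Closest to our work is [HS25], which shows that Langevin dynamics on one sphere, without external field, finds no strictly stable well in dimension-free time. Its authors ask about external fields and broader classes of algorithms. None of these spin glass results covers a number of steps proportional to $N$, or arbitrary computation between steps. On the empirical side, trained GANs are often found away from local Nash equilibria [Ber+20], and [FO20] showed that such equilibria need not exist. The obstruction here is different, since it persists when they are plentiful.

Our main result, Theorem 5.2, covers all polynomial two-species mixtures with positive second derivatives. Approximate local Nash equilibria can be found with $O(\log(1/\epsilon))$ gradient queries when the number $\Gamma$ in (2) is at most one. Otherwise, for small $\epsilon$, $\delta N$ Hessian queries do not suffice. By contrast, if both players maximise, an approximate local optimum can always be found with boundedly many queries. The new part is the lower bound. The upper bound is a variant of the signed message passing algorithm of [HS24], for which we include a short proof.

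There are two ideas. First, a single optimiser can stop at a marginal point, where the Hessian spectrum touches zero. Two opposed players cannot: even if each is marginal, their interaction opens a gap in the bulk spectrum of the joint Hessian. (The effect of interaction on local conditioning is studied deterministically in [LS19].) Second, we attach to any algorithm a TAP-type functional which is almost a martingale along its queries. A backward induction on the derivatives of this functional shows that a gapped stationary point can be reached only if it has the radial derivatives of one of the topologically trivial points of [HS23b].

We use Gaussian conditioning as in [Bol14, CMW20], resolvents along characteristics as in [vSW19], and a factorisation in the manner of [Leh99]. Section 2 defines the game, Section 3 establishes the gap and Section 4 constructs the functional. Section 5 proves the threshold, Section 6 returns to GANs and Section 7 concludes.

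## 2 A spin glass game

Fix $\kappa=(\kappa_1,\kappa_2)$ with positive entries summing to one, and let $N_1=\lfloor\kappa_1N\rfloor$, $N_2=N-N_1$. For $z=(z_1,z_2)\in\mathbb R^{N_1}\oplus\mathbb R^{N_2}$ write
$$R(z,z')=(\langle z_1,z_1'\rangle,\langle z_2,z_2'\rangle),\qquad [z]=R(z,z),\qquad \mathcal S=\{z:[z]=\mathbf 1\},$$
where $\mathbf 1=(1,1)$. Let $\Pi_s$ be the projection onto block $s$. A vector $r\in\mathbb R^2$ acts on $\mathbb R^N$ as $r_1\Pi_1+r_2\Pi_2$. Products and quotients of vectors in $\mathbb R^2$ are taken entrywise. The symbol $\le$ is entrywise, and $\succ$ is the positive definite order.

Let $\xi(x_1,x_2)$ be a polynomial with non-negative coefficients and $\xi(0)=0$. Linear terms are allowed. The payoff $F$ is the centred Gaussian polynomial with
$$\mathbb E F(z)F(z')=N^{-1}\xi(R(z,z')).$$
Player 1 maximises $F$ on $\mathcal S$ and player 2 minimises it. We write $\xi',\xi''$ for the gradient and Hessian of $\xi$, and $\xi_s,\xi_{ss'}$ for their entries at $\mathbf 1$. The game is *coupled* if $\xi_{11},\xi_{12},\xi_{22}>0$.

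In [BKMN21] the discriminator minimises $\ell^{(D)}-\sigma\ell^{(G)}$ and the generator minimises $\sigma\ell^{(G)}$, where $\sigma$ is their $\sigma_z$. Since $\ell^{(D)}$ does not involve the generator, this is our game with $F=(\sigma\ell^{(G)}-\ell^{(D)})/\sqrt N$. Their definition of $\ell^{(G)}$ and the covariance used in their Kac–Rice calculation give, respectively,
$$\xi^\times=x_1^p+\sigma^2x_1^px_2^q,\qquad \xi^+=x_1^p+\sigma^2(x_1+x_2)^{p+q}.\tag{1}$$
We treat both.

The radial derivative at $z\in\mathcal S$ is $r(z)=R(z,\nabla F(z))$. The spherical gradient is $\nabla F(z)-r(z)z$, and the Hessian of player $s$ is
$$\mathrm{Hess}_sF(z)=\nabla_s^2F(z)|_{z_s^\perp}-r_s(z).$$
The index $k_D$ counts the positive eigenvalues of $\mathrm{Hess}_1F$, and $k_G$ the negative eigenvalues of $\mathrm{Hess}_2F$.

We call $z$ an *$\epsilon$-equilibrium* if its spherical gradient has norm at most $\epsilon$, and each of $\mathrm{Hess}_1F$ and $-\mathrm{Hess}_2F$ has at most $\epsilon N$ eigenvalues above $\epsilon$. This includes every local Nash equilibrium and, for large $N$, every stationary point of fixed index. The threshold parameter is
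$$\Gamma=\max_{s=1,2}\left\{\Big(\frac{\xi_{ss}}{\xi_s}\Big)^{1/2}+\Big(\frac{\xi_{12}}{\kappa_s}\Big)^{1/2}\Big(\frac{\kappa_1\kappa_2}{\xi_1\xi_2}\Big)^{1/4}\right\}.\tag{2}$$

A *query* at $z\in\mathbb R^N$ returns $F(z)$, $\nabla F(z)$ and $\nabla^2F(z)$. An *algorithm* chooses each query as an arbitrary measurable function of the earlier answers and an independent seed. We count its output as a last query, and in lower bounds we condition on the seed.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-\gamma N}$ for large $N$. The constant $\gamma>0$, like all constants $C$ below, is independent of $N$ and of the algorithm.

We shall use the standard fact that w.o.p. the derivatives of $F$ of any fixed order have operator norm at most $C$ on a fixed ball [HS24, Proposition 1.6]. We also use two elementary inequalities.

- **Kellogg's inequality** [Kel28]. A polynomial of degree $d$ bounded by $1$ on a Euclidean unit ball has gradient at most $d^2$ there. Hence its supremum is at most twice its maximum on a $(2d^2)^{-1}$-net.
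- **Interpolation.** If $|f|\le\eta$ and $\|\nabla^2f\|\le C$ on a ball of radius at least $\sqrt\eta$, then $|\nabla f|\le(2+C)\sqrt\eta$ at the centre.

## 3 Spectral gap of the Hessian

Put $r_s^*=2\sqrt{\kappa_s\xi_{ss}}$. The first lemma is the two-sphere form of [Sub21, Lemma 3].

**Lemma 3.1.** *Let the game be coupled and $\omega>0$. There are $K,\epsilon_0>0$ such that w.o.p., for all $z\in\mathcal S$, $s\in\{1,2\}$ and $K\le j\le2\epsilon_0N$, the $j$-th largest eigenvalue of each of $\pm\nabla_s^2F(z)|_{z_s^\perp}$ is within $\omega$ of $r_s^*$.*

*Proof.* For fixed $z$ the matrix is a GOE with limiting edge $r_s^*$. The probability that $K$ eigenvalues exceed $r_s^*+\omega/2$ is at most $e^{-KN/C}$, with $C$ independent of $K$ [ABČ13, Theorem A.9]. For small $\epsilon_0$, the probability that fewer than $2\epsilon_0N$ exceed $r_s^*-\omega/2$ is at most $e^{-N^2/C}$ [GZ00]. For large $K$ we can take a union bound over a fine net of $\mathcal S$, and the bound on third derivatives extends the conclusion to all $z$. ∎

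Thus for small $\epsilon$ the radial derivative of an $\epsilon$-equilibrium lies close to the quadrant
$$\mathcal Q=\{r:r_1\ge r_1^*,\ r_2\le-r_2^*\}.$$
For $\mu\in(\mathbb R\setminus\{0\})^2$ and $x\ge0$ define
$$\lambda(x)=\frac\kappa\mu+\xi''(x)\mu,\qquad \psi(x)=\operatorname{diag}\Big(\frac{\kappa}{\mu^2}\Big)-\xi''(x),\qquad \chi(x)=\frac{\kappa x}{\mu^2}-\xi'(x).$$
Then $\partial_\mu\lambda=-\psi$ and $\partial_x\chi=\psi$. The relation $\lambda(\mathbf 1)=r$ is the Dyson equation of the joint Hessian at spectral parameter zero.

We call $\mu$ *stable* if $\psi(\mathbf 1)\succ0$. In that case $\psi(x)\succ0$ for $0\le x\le\mathbf 1$, because $0\le\xi''(x)\le\xi''(\mathbf 1)$. Since its off-diagonal entries are non-positive, we also have $\psi(x)^{-1}\ge0$.

**Lemma 3.2.** *Let the game be coupled.*

*(a) If $\Gamma>1$, every $r\in\mathcal Q$ equals $\lambda(\mathbf 1)$ for a stable $\mu$ with $\chi(\mathbf 1)\ne0$.*

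*(b) If $\Gamma\le1$, then $\mu^*=(\sqrt{\kappa_1/\xi_1},-\sqrt{\kappa_2/\xi_2})$ is stable and gives $\lambda(\mathbf 1)\in\mathcal Q$.*

*Proof.* Let $\mu_1>0>\mu_2$ and suppose that $y_s=|\mu_s|\sqrt{\xi_{ss}/\kappa_s}\le1$ for both $s$. We have
$$\mu_s\lambda_s(\mathbf 1)-|\mu_s|r_s^*=\kappa_s(1-y_s)^2-\xi_{12}|\mu_1\mu_2|,$$
so $\lambda(\mathbf 1)\in\mathcal Q$ if and only if
$$\kappa_s(1-y_s)^2\ge\xi_{12}|\mu_1\mu_2|,\qquad s=1,2.\tag{3}$$
As $\xi_{12}>0$, (3) forces $y_s<1$. Then $\mu_s^2\psi_{ss}(\mathbf 1)=\kappa_s(1-y_s^2)>\xi_{12}|\mu_1\mu_2|$ for both $s$, so $\mu$ is stable. For $\mu=\mu^*$, the conditions $y_s\le1$ and (3) together say exactly that $\Gamma\le1$. This proves (b).

For (a), the equation $\lambda(\mathbf 1)=r$ reads
$$\kappa_s/|\mu_s|+\xi_{ss}|\mu_s|=|r_s|+\xi_{12}|\mu_{3-s}|,\qquad s=1,2.$$
The right side is at least $r_s^*$, which is the minimum of the left side. Taking the smaller root therefore defines a continuous map of $\prod_s[0,\sqrt{\kappa_s/\xi_{ss}}]$ into itself, with positive values. Brouwer's theorem gives a solution with $y_s\le1$, which is stable by the first paragraph. If $\chi(\mathbf 1)=0$ then $\mu=\mu^*$, and so $\Gamma\le1$. ∎

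The lemma includes the boundary of $\mathcal Q$, where the players are marginal. We next show that stability gives a gap.

Let $s(i)$ denote the block containing coordinate $i$. A pair of centred Gaussian scalars, vectors or symmetric matrices has *profile* $\alpha\in\mathbb R$, $\beta\in\mathbb R^2$ or $\Sigma\in\mathbb R^{2\times2}$ if, respectively,
$$N\mathbb E\,nn'=\alpha,\qquad N\mathbb E\,g_ig_k'=\beta_{s(i)}\delta_{ik},\qquad N\mathbb E\,W_{ij}W_{kl}'=\Sigma_{s(i)s(j)}(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).$$
The profile of a single variable is its profile with itself. Put $\hat\mu(G)=(N^{-1}\operatorname{Tr}\Pi_sG)_{s=1,2}$. We need the following result.

**Theorem 3.3** ([BBvH23], Theorems 2.1 and 2.8). *Let $X=A_0+\sum_ig_iA_i$ be a self-adjoint $N\times N$ matrix, with $g_i$ independent standard Gaussians. Let $X_{\rm free}=A_0\otimes1+\sum_iA_i\otimes s_i$, with $s_i$ free semicirculars. Put $v^2=\|\operatorname{Cov}X\|$ and $\tilde v^2=v\|\sum_{i\ge1}A_i^2\|^{1/2}$. With probability at least $1-e^{-t^2}$, the spectrum of $X$ lies within $C(\tilde v\log^{3/4}N+vt)$ of that of $X_{\rm free}$. Moreover, for $\zeta>0$,*
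$$\|\mathbb E(i\zeta-X)^{-1}-(\mathrm{id}\otimes\tau)(i\zeta-X_{\rm free})^{-1}\|\le\tilde v^4\zeta^{-5}.$$

**Lemma 3.4.** *Let $H$ have profile $\Sigma\ge0$, where $\operatorname{diag}(\kappa/\mu^2)\succ\Sigma$, and let $G=(\kappa/\mu+\Sigma\mu-H)^{-1}$. There is $C$ such that for each $\eta>0$, w.o.p.*
$$\|G\|\le C,\qquad|\hat\mu(G)-\mu|\le\eta.$$
*The constants are uniform over compact sets of such pairs $(\mu,\Sigma)$.*

*Proof.* Write $H=\sum g_iA_i$ and $H_{\rm free}=L+L^*$, where $L=\sum A_i\otimes l_i$ and the $l_i$ are the creation operators on full Fock space. Since $l_i^*l_j=\delta_{ij}$, for $\beta\in\mathbb R^2$ the operator $L^*\beta L=\mathbb E H\beta H$ is the block scalar $\Sigma(\kappa\beta)+O(|\beta|/N)$. With $m=\mu/\kappa$ this gives
$$(1-L^*m)\,m^{-1}(1-mL)=\kappa/\mu+\Sigma\mu-H_{\rm free}+O(1/N).$$
Also $((mL)^k)^*(mL)^k=(\Sigma\operatorname{diag}(\mu^2/\kappa)+O(1/N))^k\mathbf 1$. This decays geometrically, by the hypothesis and the Perron–Frobenius theorem. Hence the left side has the bounded inverse $(1-mL)^{-1}m(1-L^*m)^{-1}$. Its vacuum expectation is $m$, because $L^*$ annihilates the vacuum.

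Here $v=O(N^{-1/2})$, so Theorem 3.3 with $t$ a small multiple of $\sqrt N$ bounds $\|G\|$. On that event, adding $i\zeta$ to the spectral parameter changes both the random and the free resolvent by $O(\zeta)$. At fixed $\zeta$ the normalised block traces concentrate about their means, being $O(\zeta^{-2}N^{-1})$-Lipschitz in the $g_i$. The second part of Theorem 3.3 identifies these means, and taking $\zeta$ small completes the proof. ∎

## 4 A martingale attached to an algorithm

Consider an algorithm making $T<\min(N_1,N_2)$ queries. Set $V_0=\{0\}$. Given the $t$-th query, choose unit vectors $v_{t,s}\in\mathbb R^{N_s}$ orthogonal to $V_{t-1}$ so that the query lies in $V_t=V_{t-1}\oplus\operatorname{span}(v_{t,1},v_{t,2})$.

For $c=(c_1,\dots,c_T)\in(\mathbb R^2)^T$, let $c_{\le t}$ be $c$ with the later entries set to zero, and similarly for other sets of times. Put
$$z(c)=\sum_{t,s}c_{t,s}v_{t,s},\qquad z^t=z(c_{\le t}),\qquad\Delta^t=z^t-z^{t-1},\qquad x^t=[z^t].$$
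We transfer $R$ and $[\,\cdot\,]$ to coordinates through the isometry $z(\cdot)$. In particular $x^t$ is a deterministic function of $c$. Finally let
$$\rho_x(y)=\xi(x+y)-\xi(x)-\xi'(x)\cdot y-\tfrac12\,y\cdot\xi''(x)y.$$

**Lemma 4.1.** *On an enlarged probability space there are independent centred Gaussian polynomial fields $n_t(c)$, $g_t(c)$, $W_t(c)$, $0\le t\le T$, which are scalar, vector and symmetric matrix valued respectively, with the following properties.*

*(a) For $t=0$ their profiles are $0,\xi'(0),\xi''(0)$. For $t\ge1$ their profiles at $c,c'$ are $\rho_x(y),\rho_x'(y),\rho_x''(y)$, where $x=R(c_{<t},c_{<t}')$ and $y=c_tc_t'$.*

*(b) If $\mathcal F_t$ is generated by the fields up to time $t$, then $v_{t,s}$ is $\mathcal F_{t-1}$-measurable.*

*(c) Put $H_t=\sum_{\tau\le t}W_\tau$, $h_0=g_0$ and $h_t=h_{t-1}+H_{t-1}\Delta^t+g_t$. Then $\nabla F(z^t)-h_t\in V_t$ and*
$$F(z^t)=F(z^{t-1})+\langle h_{t-1},\Delta^t\rangle+\tfrac12\langle\Delta^t,H_{t-1}\Delta^t\rangle+n_t.$$

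*Proof.* We show by induction that for $w\perp V_t$,
$$F(z^t+w)=F(z^t)+\langle h_t,w\rangle+\tfrac12\langle w,H_tw\rangle+Z_t(c,w),\tag{4}$$
where the first three terms are $\mathcal F_t$-measurable and, given $\mathcal F_t$, $Z_t$ is centred Gaussian with profile $\rho_{R(c_{\le t},c'_{\le t})}(R(w,w'))$. For $t=0$ this is the Taylor expansion at the origin.

Assume it at time $t-1$. Since $Z_{t-1}$ vanishes to third order on $V_{t-1}$, the answers to the first $t-1$ queries are $\mathcal F_{t-1}$-measurable. This gives (b).

For $w\perp V_t$, the field $Z_{t-1}(c,\Delta^t+w)$ has conditional profile $\rho_x(y+R(w,w'))$. Expanding in $R(w,w')$ shows that its homogeneous parts in $w$ are independent. The parts of degree $0,1,2$ define $n_t$ and the restrictions of $g_t,W_t$ to $V_t^\perp$, with the profiles in (a). The remainder $Z_t$ has profile $\rho_{x+y}(R(w,w'))$.

Complete $g_t$ and $W_t$ to the whole space with fresh Gaussian fields. The laws in (a) are invariant under $O(N_1)\times O(N_2)$, so the completed fields are independent of $\mathcal F_{t-1}$. Substituting $\Delta^t+w$ into (4) at time $t-1$ gives (4) at time $t$, and (c). ∎

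For $t\ge1$ the three fields vanish when $c_t=0$. At a fixed $c$ their profiles are non-negative, and their sums over $t$ are at most $\xi(x^T)$, $\xi'(x^T)$ and $\xi''(x^T)$ respectively. Summation by parts gives
$$h_T=H_Tz^T+\sum_{t=0}^T(g_t-W_tz^t).\tag{5}$$

Fix $|c|\le2$ and a unit vector $e$. Both $\langle e,H_Te\rangle$ and $\sum_t\langle e,g_t-W_tz^t\rangle$ are sums of conditionally centred Gaussians with total conditional variance $O(1/N)$. Take a union bound over nets in $e$ and $c$, of total size $e^{O(N)}$, and apply Kellogg's inequality. This shows that w.o.p. $H_T$, $h_T$ and their first three derivatives are bounded by a constant on $|c|\le2$.

Now fix a stable $\bar\mu$. For $a\in(\mathbb R^2)^T$ and $\mu$ near $\bar\mu$ define
$$b=h_T-\sum_{t=1}^T\lambda(x^{t-1})\Delta^t+z(a),\qquad G=(\lambda(x^T)-H_T)^{-1},\qquad u=Gb,$$
$$\Phi(c,a)=F(z(c))-\frac12\Big(\frac\kappa\mu\cdot x^T+\mu\cdot\xi'(x^T)\Big)+\frac12\langle b,Gb\rangle.\tag{6}$$
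The dependence on $\mu$ is left implicit. The derivative of $\Phi$ in $a$, in the direction $a'$, is $\langle z(a'),u\rangle$.

The sum in $b$ has orthogonal terms, so it too is a bounded polynomial in $c$, with bounded derivatives by Kellogg's inequality. Let $C_0$ be a w.o.p. bound for $|b-z(a)|$ on $|c|\le2$ at $\mu=\bar\mu$. Choose $0<\iota<1/10$ so that $\mu_1\mu_2\ne0$ and $\psi([c])\succ0$ throughout
$$\mathcal D=\{(c,a,\mu):[c]\le(1+\iota)^2\mathbf 1,\ |a|\le C_0+1,\ |\mu-\bar\mu|\le\iota\}.$$

**Lemma 4.2.** *There is $C$ such that for each $\eta>0$ there is $\delta>0$ with the following property. If $T\le\delta N$, then w.o.p. $G$, $u$, $\Phi$ and their first three derivatives are bounded by $C$ on $\mathcal D$, and throughout $\mathcal D$*
$$|\Phi(c,0)|\le\eta,\tag{7}$$
$$|\Phi(c,a_{\le t})-\Phi(c_{<t},a_{\le t})+a_t\cdot c_t|\le\eta\qquad(1\le t\le T),\tag{8}$$
$$|\Phi(c,a_{\le t})-\Phi(c_{\le t},a_{\le t})|\le\eta\qquad(0\le t\le T),\tag{9}$$
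$$|\hat\mu(G)-\mu|\le\eta.\tag{10}$$

*Proof.* First fix $t\ge0$ and $(c,a,\mu)\in\mathcal D$ with $a=a_{\le t}$. Let $\beta_\tau,\Sigma_\tau$ be the profiles of $g_\tau(c),W_\tau(c)$. By adding independent Brownian bridges, realise these variables as the endpoints of Brownian motions $g_\tau(\theta),W_\tau(\theta)$, $\theta\in[0,1]$. During step $\tau\ge\max(t,1)$ put
$$\tilde G=\big(\lambda(x^{\tau-1})+\theta\Sigma_\tau\mu-H_{\tau-1}-W_\tau(\theta)\big)^{-1},\qquad\tilde b=b(c_{\le\tau},a)-g_\tau+g_\tau(\theta).$$
If $t=0$, include a step $\tau=0$ with $\tilde G=(\kappa/\mu+\theta\Sigma_0\mu-W_0(\theta))^{-1}$ and $\tilde b=g_0(\theta)$. By Lemma 4.1(b), these processes are adapted to $\mathcal F_{\tau-1}$ and the current Brownian paths. Let $\tilde u=\tilde G\tilde b$ and $X_\tau(\theta)=\frac12\langle\tilde b,\tilde u\rangle$.

*A priori bounds.* Let $\eta'>0$ be small. The profile of the random matrix in $\tilde G$ increases continuously through the steps. Cut time into $O(\eta'^{-2})$ intervals on which it changes by at most $\eta'^2$. Lemma 3.4 applies at the endpoints, and by Lévy's maximal inequality the matrix w.o.p. moves by $O(\eta')$ in norm within each interval. So w.o.p. $\|\tilde G\|\le C$ and $|\hat\mu(\tilde G)-\mu|\le C\eta'$ at all times. The interpolated form of (5) and the exponential maximal inequality likewise give $|\tilde b|\le C$ at all times. We stop the process if any of these bounds fails.

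*One step.* For $\tau\ge\max(t,1)$ we have
$$\tilde b(0)=b(c_{<\tau},a)-\tilde G(0)^{-1}\Delta^\tau,\qquad\langle b(c_{<\tau},a),\Delta^\tau\rangle=\langle h_{\tau-1},\Delta^\tau\rangle+a_\tau\cdot c_\tau.$$
The bracket in (6) increases by $\langle\Delta^\tau,\lambda(x^{\tau-1})\Delta^\tau\rangle+\mu\cdot\beta_\tau$. Expanding $X_\tau(0)$ and using Lemma 4.1(c), we obtain the exact identity
$$\Phi(c_{\le\tau},a)-\Phi(c_{<\tau},a)=-a_\tau\cdot c_\tau+n_\tau+X_\tau(1)-X_\tau(0)-\tfrac12\mu\cdot\beta_\tau.\tag{11}$$
Similarly $\Phi(0,0)=X_0(1)-X_0(0)-\frac12\mu\cdot\beta_0$.

*The drift.* The second-order term in Itô's formula for $X_\tau$ is $\frac12\langle dg+dW\tilde u,\tilde G(dg+dW\tilde u)\rangle$. If $W$ has profile $\Sigma$ and $y$ is fixed, then
$$N\,\mathbb E(Wy)_i(Wy)_k=(\Sigma[y])_{s(i)}\delta_{ik}+\Sigma_{s(i)s(k)}y_iy_k.\tag{12}$$
Writing $\hat\mu=\hat\mu(\tilde G)$, it follows that
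$$dX_\tau=\langle\tilde u,dg_\tau\rangle+\tfrac12\langle\tilde u,dW_\tau\,\tilde u\rangle+\tfrac12\Big(\hat\mu\cdot\beta_\tau+(\hat\mu-\mu)\cdot\Sigma_\tau[\tilde u]+O(|\Sigma_\tau|/N)\Big)d\theta.$$

Sum (11) over $\tau\ge t$. The profiles have bounded sums, so the total drift left after subtracting the terms $\frac12\mu\cdot\beta_\tau$ is $O(\eta'+1/N)$. The martingale part has quadratic variation $O(1/N)$, and $\sum n_\tau$ has variance $O(1/N)$. For small $\eta'$ this proves (7), (8) and (10), with $\eta/4$ in place of $\eta$, at the chosen point. The failure probability is at most $e^{-\gamma N}$, with $\gamma$ independent of $T$, $t$ and the point.

*Uniformity.* A net of $\mathcal D$ with mesh a small multiple of $\eta$ has at most $(C/\eta)^{4T+2}$ points. For small $\delta$ we can take a union bound over it and over $t$. Since $\lambda(x^T)-H_T$ is Lipschitz, the bound on $G$ extends from the net to $\mathcal D$. The derivative bounds follow, and they extend the remaining estimates with error $\eta/2$. Finally (9) follows by applying (8), or (7) if $t=0$, at both $c$ and $c_{\le t}$. ∎

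We also need the response of $u$ to directions that the algorithm has yet to explore. Here $\partial_w$ denotes a directional derivative in $c$.

**Lemma 4.3.** *For each $\eta>0$ there is $\delta>0$ such that, if $T\le\delta N$, the following holds w.o.p. Let $\mu=\bar\mu$, $[c]\le\mathbf 1$, $|a|\le C_0$, $0\le t<T$ and $\pi=(c_{\le t},a_{\le t})$. For every unit vector $w$ supported on times after $t$,*
$$\Big|\,[z(w)+\partial_wu(\pi)]-\psi(x^t)^{-1}\,\Xi\,[w]\,\Big|\le\eta,\qquad\text{where }\ \Xi=\sum_s[u(\pi)]_s\,\partial_s\xi''(x^t).$$

*Proof.* Fix $t,c,a,w$. At $c_{\le t}+\theta w$, the sum $\sum_{\tau>t}g_\tau$ has profile $O(\theta^4)$, while $\sum_{\tau>t}W_\tau$ has profile $\xi''(x^t+\theta^2[w])-\xi''(x^t)$. Hence at $\pi$ we have $\partial_wb=-G^{-1}z(w)$ and $\partial_w\lambda(x^T)=0$. Moreover $\dot H=\partial_wH_T$ is independent of $\mathcal F_t$, with profile $\dot\Sigma=\sum_s[w]_s\partial_s\xi''(x^t)$. Therefore
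$$z(w)+\partial_wu=G\dot Hu,$$
where $G$ and $u$ are $\mathcal F_t$-measurable.

Put $\Theta_{ss'}=N^{-1}\operatorname{Tr}(\Pi_sG\Pi_{s'}G)$. By (12) and Gaussian concentration conditional on $\mathcal F_t$, the vector $[G\dot Hu]$ is w.o.p. within $\eta/4$ of $\Theta\dot\Sigma[u]$. Symmetry of third derivatives gives $\dot\Sigma[u]=\Xi[w]$.

The Jacobian of $\hat\mu(G)$ in $\mu$ is $\Theta\psi(x^t)$. By (10) with a smaller $\eta$, and interpolation, this is as close to the identity as we wish. A union bound over $t$ and a net in $(c,a,w)$, as in Lemma 4.2, completes the proof. ∎

## 5 The query threshold

We first exclude gapped stationary points. The game need not be coupled for this step.

**Theorem 5.1.** *Let $\bar\mu$ be stable with $\chi(\mathbf 1)\ne0$, and let $r=\lambda(\mathbf 1)$. There are $\epsilon,\delta>0$ such that, for every algorithm with $T\le\delta N$ queries, w.o.p. no $z\in V_T\cap\mathcal S$ satisfies $|\nabla F(z)-rz|\le\epsilon$.*

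*Proof.* We work on the events of Lemmas 4.2 and 4.3, and evaluate everything at $\mu=\bar\mu$. A small $\omega>0$ will be fixed in terms of $\xi,\kappa,\bar\mu$, and constants in $O(\cdot)$ do not depend on it. We write $o(1)$ for quantities that tend to zero as $\epsilon,\eta\to0$ with $\omega$ fixed, uniformly in everything else. By interpolation, the expressions in (7)–(9) have gradient $o(1)$ in $(c,a,\mu)$ wherever $[c]\le\mathbf 1$ and $|a|\le C_0$.

Suppose that $z=z(c)$ is such a point. Choose $a$ so that $b(c,a)\perp V_T$. Then $|a|\le C_0$. By Lemma 4.1(c), $b$ is the component of $\nabla F(z)-rz$ orthogonal to $V_T$, so $|b|\le\epsilon$. The last term of (6) thus has gradient $O(\epsilon)$, and at $(c,a)$
$$\nabla_c\Phi=o(1),\qquad\nabla_a\Phi=o(1),\qquad2\nabla_\mu\Phi=\chi(\mathbf 1)+o(1).\tag{13}$$
We shall prove that $|a|=o(1)$. Then (13) holds at $(c,0)$, whereas (7) gives $\nabla_\mu\Phi(c,0)=o(1)$. For small $\epsilon$ and $\eta$ this contradicts $\chi(\mathbf 1)\ne0$.

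Partition $\{1,\dots,T\}$ greedily into $O(\omega^{-2})$ intervals $B$, each of which is a singleton or satisfies $|c_B|^2+|a_B|^2\le\omega^2$. We treat these from last to first. Let $B=(t,t']$ and assume $|a_{>t'}|=o(1)$, so that (13) holds at $(c,a_{\le t'})$. As the number of intervals is bounded, it suffices to deduce $|a_B|=o(1)$.

If $B$ is a singleton, differentiating (8) at time $t'$ with respect to $c_{t'}$ gives $a_{t'}=o(1)$. Otherwise put $\pi=(c_{\le t},a_{\le t})$ and $\pi'=(c_{\le t'},a_{\le t'})$, which are within $\omega$ of each other.

*Step 1: the size of $u$.* By (9), the relations (13) hold at $\pi'$ for the derivatives in $c_{\le t'}$, $a_{\le t'}$ and $\mu$. The $a$-derivative says that the projection of $u(\pi')$ onto $V_{t'}$ is $o(1)$. The $\mu$-derivatives of $b(\pi')$ lie in $V_{t'}$, so differentiating (6) in $\mu$ gives
$$\chi(x^{t'})+\psi(x^{t'})[u(\pi')]=\chi(\mathbf 1)+o(1).$$
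Since $\psi$ is entrywise non-increasing, $\chi(\mathbf 1)-\chi(x)\le\psi(x)(\mathbf 1-x)$. Multiplying by $\psi(x^{t'})^{-1}\ge0$ gives $[u(\pi')]\le\mathbf 1-x^{t'}+o(1)$. Hence
$$[u(\pi)]\le\mathbf 1-x^t+O(\omega)+o(1).$$
The entries of $\xi''$ are convex along non-negative directions. So the matrix $\Xi$ of Lemma 4.3 satisfies
$$\Xi\le\xi''(\mathbf 1)-\xi''(x^t)+O(\omega)+o(1)=\psi(x^t)-\psi(\mathbf 1)+O(\omega)+o(1).\tag{14}$$

*Step 2: a contraction.* For $w$ supported in $B$, let $Mw$ be the vector of coordinates of $z(w)+\partial_wu(\pi)$ along the $v_{\tau,s}$ with $\tau\in B$. The map $M$ is linear. Lemma 4.3 and (14) give
$$[Mw]\le[w]-\psi(x^t)^{-1}\psi(\mathbf 1)[w]+(O(\omega)+o(1))|w|^2.$$
Let
$$m=\psi(x^t)\psi(\mathbf 1)^{-1}\mathbf 1=\mathbf 1+(\psi(x^t)-\psi(\mathbf 1))\psi(\mathbf 1)^{-1}\mathbf 1.$$
Then $\mathbf 1\le m\le C\mathbf 1$ and $m^{\mathsf T}\psi(x^t)^{-1}\psi(\mathbf 1)=\mathbf 1^{\mathsf T}$. For small $\omega$, and then small $\epsilon,\eta$, we obtain
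$$m\cdot[Mw]\le m\cdot[w]-\tfrac12|w|^2.$$
Thus $M$ is a uniform strict contraction in the norm $(m\cdot[w])^{1/2}$, and $\|(I-M)^{-1}\|=O(1)$.

*Step 3: the size of $a_B$.* Let $w$ be a unit vector supported in $B$. We have $\partial_w\Phi(\pi')=o(1)$ from Step 1, and $\partial_w\Phi(c_{\le t'},a_{\le t})=o(1)$ from (9) at time $t$. These two points differ only by $a_B$, and the segment joining them is within $\omega$ of $\pi$. Subtracting and using the bound on third derivatives,
$$o(1)=\langle z(a_B),\partial_wu(\pi)\rangle+O(\omega|a_B|)=-\langle a_B,(I-M)w\rangle+O(\omega|a_B|).$$
Step 2 now gives $|a_B|\le C\omega|a_B|+o(1)$. Fixing $\omega<1/(2C)$ completes the induction. ∎

**Theorem 5.2.** *Let the game be coupled.*

*(a) If $\Gamma>1$, there are $\epsilon,\delta,\gamma>0$, depending only on $\xi$ and $\kappa$, such that for large $N$ every algorithm with at most $\delta N$ queries has probability at most $e^{-\gamma N}$ of querying or outputting an $\epsilon$-equilibrium.*

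*(b) If $\Gamma\le1$, then for every $\epsilon\in(0,\frac12)$ there is an algorithm which uses $O(\log(1/\epsilon))$ gradients and w.o.p. outputs an $\epsilon$-equilibrium.*

*Proof.* (a) W.o.p. $|r(z)|\le C$ on $\mathcal S$. By Lemma 3.2(a), Theorem 5.1 applies to each $r$ in the compact set $\mathcal Q\cap\{|r|\le C+1\}$, with some constants $\epsilon_r,\delta_r$. Finitely many open balls with centres $r$ and radii $\epsilon_r/2$ cover a neighbourhood of this set. By Lemma 3.1, for small $\epsilon$ the radial derivative of every $\epsilon$-equilibrium $z$ lies in one of them. For the centre $r$ of that ball,
$$|\nabla F(z)-rz|\le\epsilon+\epsilon_r/2\le\epsilon_r.$$
Taking $\delta$ to be the smallest of the finitely many $\delta_r$ proves (a).

(b) Let $\mu=\mu^*$, which is stable by Lemma 3.2(b). In this proof $x^t$ and $z^t$ are defined afresh, and terms with time index $-1$ are omitted. Set
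$$x^0=0,\qquad x^{t+1}=\xi'(x^t)/\xi'(\mathbf 1),\qquad\beta^t=\xi'(x^t)-\xi'(x^{t-1}).$$
The sequence $x^t$ is non-decreasing and at most $\mathbf 1$. By convexity,
$$\mathbf 1-x^{t+1}\le\operatorname{diag}(\xi_1,\xi_2)^{-1}\xi''(\mathbf 1)(\mathbf 1-x^t).$$
Stability says that this matrix has spectral radius below one, so $x^t\to\mathbf 1$ geometrically.

Start from $z^0=0$. Let $d^t$ be the component of $\nabla F(z^t)-\nabla F(z^{t-1})$ orthogonal to both blocks of $z^1,\dots,z^t$, and put
$$z_s^{t+1}=z_s^t+\operatorname{sgn}(\mu_s)\sqrt{\beta_s^t/\xi_s}\;d_s^t/|d_s^t|,$$
with no change if $\beta_s^t=0$. Then $R(z^t,z^\tau)=x^{\min(t,\tau)}$.

Regard the iterates as fixed. For $e\in\mathbb R^{N_s}$ orthogonal to $z^1,\dots,z^t$,
$$N\operatorname{Cov}(\langle d^t,e\rangle,F(y))=\langle e,y\rangle f_s^t(y),\qquad f^t(y)=\xi'(R(z^t,y))-\xi'(R(z^{t-1},y)).$$
Now $f^t(z^\tau)$ equals $\beta^t$ for $\tau\ge t$ and vanishes for $\tau<t$. The linear observations defining different $d^t$ are therefore uncorrelated. By successive Gaussian conditioning, $d_s^t$ given the past is isotropic, with variance $\beta_s^t/N$ per coordinate, on a subspace of bounded codimension. So for fixed $T$, w.o.p. and up to arbitrarily small errors,
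$$d^t=(\kappa/\mu)(z^{t+1}-z^t),\qquad\langle d_s^t,z_s^T\rangle=\mu_s\beta_s^t\qquad(t<T).$$

Given $d^0,\dots,d^{T-1}$, the mean of $F(y)$ is $\sum_{t<T}\sum_s\langle d_s^t,y_s\rangle f_s^t(y)/\beta_s^t$. Terms with $\beta_s^t=0$ are omitted, and for these $f_s^t\equiv0$ by the covariance formula. Up to the same small errors, the gradient of this mean at $z^T$ telescopes to
$$(\kappa/\mu)z^T+(\xi''(x^{T-1})\mu)\,z^{T-1}.$$
The residual gradient has variance $O(1/N)$ along the blocks of the iterates, and $\beta_s^T/N$ in each remaining direction of block $s$.

With $T=O(\log(1/\epsilon))$, normalising the blocks of $z^T$ therefore gives $z\in\mathcal S$ with $|\nabla F(z)-\lambda(\mathbf 1)z|\le\epsilon/2$ w.o.p. Since $\lambda(\mathbf 1)\in\mathcal Q$, Lemma 3.1 shows that $z$ is an $\epsilon$-equilibrium, with only boundedly many exceptional eigenvalues. ∎

## 6 Implications

### 6.1 Low-index stationary points of the GAN model

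**Corollary 6.1.** *For either mixture in (1), all $p,q\ge2$, all $\sigma>0$ and all $\kappa$, the conclusion of Theorem 5.2(a) holds. In particular, w.o.p. the first $\delta N$ iterates on $\mathcal S$ of any algorithm stay a fixed distance from every stationary point with $k_D,k_G\le\epsilon N$.*

*Proof.* Both games are coupled. For $\xi^\times$ we have $\xi_{11}/\xi_1=p-1\ge1$, and for $\xi^+$ we have $\xi_{22}/\xi_2=(p+q-1)/2\ge1$. So $\Gamma>1$. By the derivative bounds, all points of $\mathcal S$ close enough to such a stationary point are $\epsilon$-equilibria. ∎

This covers simultaneous and alternating descent-ascent with any step sizes, momentum, injected noise and Newton-type methods. The next result shows that the points they miss really are present. A mean count alone would not establish this.

**Proposition 6.2.** *Let $p,q\ge3$. There are $\sigma_0,\gamma,K>0$ such that for $0<\sigma\le\sigma_0$, with probability tending to one, either model in (1) has at least $e^{\gamma N}$ stationary points with $k_D=0$ and $k_G\le K$. For $\xi^\times$ these can be taken to be strict local Nash equilibria.*

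*Proof.* *Wells of a pure model.* Consider the pure $p$-spin model in dimension $n$, with threshold energy $E_\infty=2\sqrt{(p-1)/p}$ and ground state energy $E_0>E_\infty$. Fix $E\in(E_\infty,E_0)$. The mean number of critical points above $E$ grows exponentially [ABČ13], and the ratio of this number to its mean tends to one in probability [Sub17].

In the Kac–Rice formula, height $E'\ge E$ carries the factor $\mathbb E|\det(pE'-W)|$, where $W$ is a GOE with edge $pE_\infty$. Let $\alpha=p(E-E_\infty)/2$ and $Y=\operatorname{Tr}\log\max(|pE'-W|,\alpha)$. Then $|\det(pE'-W)|\le e^Y$, with equality outside the exponentially unlikely event $\{\lambda_{\max}(W)>pE'-\alpha\}$.

The function $Y$ is $O(1)$-Lipschitz in the underlying standard Gaussians. Hence $\mathbb Ee^{2Y}\le Ce^{2\mathbb EY}$ and $\mathbb E|\det(pE'-W)|\ge e^{\mathbb EY}/C$, uniformly in $E'$. By Cauchy–Schwarz, the unlikely event contributes an exponentially small fraction of the mean count. So with probability tending to one there are exponentially many critical points with Hessian $\preceq-\alpha$, which we call wells. The bound on third derivatives keeps them a fixed distance apart.

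*Following a well.* Write $F=F_0(z_1)+\sigma F_1(z_1,z_2)$ and let $y$ be a well of $F_0$. For small $\sigma$ and every $z_2$, the function $F(\cdot,z_2)$ is strongly concave on a geodesic ball of fixed small radius about $y$. It has a unique maximiser there, within $O(\sigma)$ of $y$ and smooth in $z_2$. The maximum value is
$$V(z_2)=F_0(y)+\sigma F_1(y,z_2)+O(\sigma^2).$$
Each local minimiser of $V$ gives a stationary point of $F$ with $\mathrm{Hess}_1F\prec0$, and different wells give different points. Since $F_1$ is independent of $F_0$, Markov's inequality shows that it suffices to control $k_G$ with probability $1-o(1)$ for a fixed $y$.

*The model $\xi^\times$.* Here $-F_1(y,\cdot)$ is a pure $q$-spin model, so it has a well. For small $\sigma$, $V$ has an interior minimum on a fixed small ball about this well, and $\mathrm{Hess}_2F\succ0$ there.

*The model $\xi^+$.* Up to scale and an additive constant, $-F_1(y,\cdot)$ has mixture $\nu(x)=(1+x)^{p+q}-1$. The global minimiser of $V$ is an $O(\sigma)$-approximate ground state of this model. By [Sel24, Proposition 1.2], w.o.p. the radial derivative at every such point is within $o_{\sigma\to0}(1)$ of $\hat\zeta(1)\nu''(1)+1/\hat\zeta(1)$. Here $\hat\zeta$ is the positive concave function given by the zero-temperature Parisi minimiser. By [CS17], as stated in [Sel24, Proposition 1.13], the function
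$$g(x)=\int_x^1\Big(\nu'(x')-\int_0^{x'}\hat\zeta^{-2}\Big)dx'$$
satisfies $g\ge0$ and $g'(1)=0$, and $\hat\zeta$ is constant if $g>0$ on $[0,1)$.

Suppose that $\hat\zeta(1)=\nu''(1)^{-1/2}$. The function $\hat\zeta-(\nu'')^{-1/2}$ is strictly concave, vanishes at $1$, and has the sign of $-g''$. If it were non-negative at some $x<1$, it would be positive on $(x,1)$, forcing $g<0$ there. So $g''>0$ and $g>0$ on $[0,1)$. Then $\hat\zeta$ is constant, and $g'(1)=0$ gives $\nu'(1)=\nu''(1)$, which is false.

The radial derivative therefore exceeds the edge $2\sqrt{\nu''(1)}$ by a fixed margin. This margin survives the $O(\sigma)$ displacement of $z_1$, and Lemma 3.1 applied to $F_1$ gives $k_G\le K$. ∎

### 6.2 Sharpness and the role of competition

**The order $N$ cannot be improved for general games.** Take $\xi=x_1^3+x_2^3+\sigma^2x_1x_2$ with $\sigma>0$ small, so that $\Gamma>1$. The argument just given for $\xi^\times$ produces a strict local Nash equilibrium with probability tending to one. The Hessian of $F$ is affine, so queries at the origin and at $N$ basis vectors determine $F$. The query complexity of finding an $\epsilon$-equilibrium of this game is thus $\Theta(N)$ for small $\epsilon$.

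**Competition is responsible for the lower bound.** Suppose that both players maximise. While the spherical gradient or the top Hessian eigenvalue exceeds $\epsilon$, one step raises $F$ by at least $\epsilon^3/C$. So $O(\epsilon^{-3})$ queries find an approximate local maximum for any mixture. The same argument applies to each player separately when $\xi_{12}=0$.

**The threshold differs from topological trivialisation.** Add $h^2(x_1+x_2)$ to the cubic example and take $\kappa_1=\frac12$. Then $\Gamma=(\sqrt6+\sigma)/\sqrt{3+\sigma^2+h^2}$, so boundedly many queries suffice at every tolerance exactly when
$$h^2\ge3+2\sqrt6\,\sigma.$$
The trivialisation condition $\operatorname{diag}(\xi_1,\xi_2)\succeq\xi''(\mathbf 1)$ of [HS23b] is the weaker requirement $h^2\ge3$. Theorem 5.2(a) does not assert that equilibria exist whenever $\Gamma>1$, which is why Proposition 6.2 is needed.

### 6.3 A single spin glass

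Apply Theorem 5.1 to $\xi=\nu(x_1)+x_2$, where $\nu$ is a polynomial mixture with $0<\nu'(1)\le\nu''(1)$, possibly with an external field. One query solves the second block, with $\mu_2=\sqrt{\kappa_2}$. For $r_1>r_1^*$, the smaller root of $\kappa_1/\mu_1+\nu''(1)\mu_1=r_1$ has $\kappa_1/\mu_1^2>\nu''(1)\ge\nu'(1)$. So $\mu$ is stable and $\chi(\mathbf 1)\ne0$.

By the covering argument of Theorem 5.2, for each fixed margin there are $\epsilon,\delta>0$ such that $\delta N$ queries w.o.p. find no $\epsilon$-critical point whose radial derivative exceeds the edge by that margin. For query algorithms, this answers the question in [HS25] about wells below the trivialisation threshold.

## 7 Conclusions and outlook

Among coupled polynomial spin glass games, we have characterised those whose approximate local Nash equilibria can be found with a dimension-free number of queries. For all the others, $\delta N$ full Hessians are insufficient. The model of [BKMN21] with depths at least two is of the second kind. Its bands of low-index points therefore do not describe the outcome of training on this time scale, even at weak coupling, where for depths at least three such points are exponentially numerous.

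The constants $\epsilon$ and $\delta$ are not explicit, and we prove nothing beyond $\delta N$ steps. The linear bound is attained by a cubic game, but may be improvable for the mixtures (1). It would also be interesting to find the smallest index fractions $k_D/N$ and $k_G/N$ that algorithms can reach, and to treat local minimax points, whose joint Hessian need not have a gap.

## References

[ABČ13] A. Auffinger, G. Ben Arous, J. Černý. Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.* 66 (2013).

[BBvH23] A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. arXiv:2108.06312.

[BCCH26] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806.

[Ber+20] H. Berard, G. Gidel, A. Almahairi, P. Vincent, S. Lacoste-Julien. A closer look at the optimization landscapes of generative adversarial networks. arXiv:1906.04848.

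[BKMN21] N. Baskerville, J. Keating, F. Mezzadri, J. Najnudel. A spin glass model for the loss surfaces of generative adversarial networks. arXiv:2101.02524.

[Bol14] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325 (2014).

[CMW20] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. *COLT* (2020).

[CS17] W.-K. Chen, A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed p-spin models. *Comm. Math. Phys.* 350 (2017).

[DSZ21] C. Daskalakis, S. Skoulakis, M. Zampetakis. The complexity of constrained min-max optimization. arXiv:2009.09623.

[FO20] F. Farnia, A. Ozdaglar. GANs may have no Nash equilibria. arXiv:2002.09124.

[GZ00] A. Guionnet, O. Zeitouni. Concentration of the spectral measure for large matrices. *Electron. Commun. Probab.* 5 (2000).

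[HS23a] B. Huang, M. Sellke. Algorithmic threshold for multi-species spherical spin glasses. arXiv:2303.12172.

[HS23b] B. Huang, M. Sellke. Strong topological trivialization of multi-species spherical spin glasses. arXiv:2308.09677.

[HS24] B. Huang, M. Sellke. Optimization algorithms for multi-species spherical spin glasses. arXiv:2308.09672.

[HS25] B. Huang, M. Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427.

[Kel28] O. D. Kellogg. On bounded polynomials in several variables. *Math. Z.* 27 (1928).

[Leh99] F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121 (1999).

[LS19] T. Liang, J. Stokes. Interaction matters: a note on non-asymptotic local convergence of generative adversarial networks. arXiv:1802.06132.

[Sel24] M. Sellke. On marginal stability in low temperature spherical spin glasses. arXiv:2409.15728.

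[Sel25] M. Sellke. Tight low degree hardness for optimizing pure spherical spin glasses. arXiv:2504.04632.

[Sub17] E. Subag. The complexity of spherical p-spin models: a second moment approach. *Ann. Probab.* 45 (2017).

[Sub21] E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.* 74 (2021).

[vSW19] P. von Soosten, S. Warzel. Random characteristics for Wigner matrices. *Electron. Commun. Probab.* 24 (2019).
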